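# Gradient-free resource allocation under $m$ constraints: $\tilde O(\sqrt m)$ feasible measurement rounds suffice and $\tilde\Omega(m^{3/8})$ can be necessary

Claude

*Autonomous unpublished manuscript*

*Abstract—* **This note considers $N$ agents with scalar decisions, unknown convex Lipschitz costs, box constraints, and $m$ known linear coupling constraints. The costs can be learned only by deploying a feasible allocation and measuring, without noise, the cost of each agent there. We propose an algorithm that reaches error $\varepsilon$ per agent in $O(\sqrt m\,\log^{10}(2N/\varepsilon))$ such rounds. The bound requires no smoothness or strong convexity and involves no condition number. Conversely, for $N\ge m^{9/8}$ and $\varepsilon\le1/(2N)$, every randomized algorithm needs $\Omega(m^{3/8}/\log^2m)$ rounds in the worst case, even if derivatives are measured. Computation and communication between rounds are not counted. The proofs use a Lewis-weight barrier that depends only on explored costs, and switching networks with compressed conservation laws.**

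## I. Introduction

When a cost can be evaluated only by operating the system, every evaluation is a physical experiment. An electricity market that tests a dispatch must still match supply with demand and respect its line limits during the test. Agents can therefore not explore independently: one of them can move only if others compensate.

Simultaneous perturbation is attractive in this setting because one experiment informs all agents at once. The question for a large network is whether this advantage survives when every experiment must be feasible. We show that it does for scalar agents with convex Lipschitz costs and exact measurements. Up to logarithms, the worst-case number of experiments is governed by the number of coupling constraints, not by the number of agents.

*Literature review.* The simultaneous perturbation method is due to Spall [2]. Ramírez-Llanos and Martínez [1] combine it with an exact penalty to allocate one resource over a digraph, and establish practical convergence in probability. They give no rate, and their independently perturbed allocations need not satisfy the resource constraint. Methods that keep every iterate feasible appear in [3], [4], [5], with access to gradients. Feasible gradient-free search is studied in [6] for a smooth, strongly convex total cost observed with noise. For indivisible loads on parallel links, the number of payoff queries must grow linearly with the number of links [7].

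Without condition numbers, cutting-plane methods need $O(N\log(1/\varepsilon))$ feasible gradient evaluations [8]. For scalar terms, the decomposable method of [9] makes $O(N\log(N/\varepsilon))$ adaptively chosen calls to individual subgradients, with no feasibility requirement. Scaling methods such as [10] evaluate each cost at freely chosen points.

The closest work technically is that of Lee and Sidford [11]. They use Lewis weights [12] to solve explicitly given linear programs in $\tilde O(\sqrt{\mathrm{rank}})$ path-following steps. The idea of replacing the number of variables by the rank in this way is theirs, and path following itself is classical [13]. Their barrier depends on all the problem data, including data that we have not yet been able to measure.

*Statement of contributions.* Under the assumptions above we prove two results.

1. For every constraint matrix with $m$ rows, $O(\sqrt m\log^{10}(2N/\varepsilon))$ feasible rounds give total error $\varepsilon N$ (Theorem 1). For the single-resource problem of [1], this is polylogarithmic. To our knowledge, no earlier high-accuracy bound for feasible measurements was polylogarithmic in $N$ without conditioning assumptions.
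2. For large $m$, $N\ge m^{9/8}$ and $\varepsilon\le 1/(2N)$, some matrices force $\Omega(m^{3/8}/\log^2m)$ rounds (Theorem 2). This polynomial cost is caused by feasibility, since unrestricted measurements need only polylogarithmically many rounds (Remark 1).

We do not determine the exact exponent between $3/8$ and $1/2$. The main new tool is a barrier under which each agent's small moves are activated before its large ones. Feasible measurements around one central point then reveal everything needed to compute the next.

## II. Preliminaries

This section fixes notation and collects two tools.

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. For $q\in[0,1]$, let $\bar q=\min\{q,1-q\}$. The letter $C$ denotes absolute constants. Given $N$ and $\varepsilon\in(0,1)$, set
$$J=\lceil C_0\log_2(2N/\varepsilon)\rceil,\qquad \iota=2^{-J},\qquad Q=5J^2 .$$
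Here $C_0$ is a sufficiently large absolute constant, on which the constants $C$ do not depend. Thus $J$ is large, and every polynomial in $J,N,1/\varepsilon$ that appears below is at most $2^{J/2}$.

### B. Simultaneous perturbations

*Lemma 1: (Exciting many functionals at once):* Consider at most $2^{J/2}$ linear functionals on a finite-dimensional Euclidean space. There are vectors $g^1,\dots,g^J$ such that every one of these functionals $l$ satisfies
$$\|l\|/2\le\max_k|l(g^k)|\le2\sqrt J\,\|l\|.\qquad\bullet$$

*Proof:* Independent standard Gaussian vectors fail with probability at most $2^{J/2}(0.4^J+2Je^{-2J})<1/2$. ∎

The conclusion can be checked before anything is measured, so using this lemma introduces no failure probability.

### C. Lewis weights

Let finitely many nonzero vectors $\tilde a_e$ span an $n$-dimensional Euclidean space $V$. For $Y\ge0$, define
$$\mathcal M(Y)=\inf\Big\{\sum_eY_e\|S\tilde a_e\|\;:\;S:V\to V\text{ linear},\ |\det S|=1\Big\}.$$
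This function is concave, nondecreasing and upper semicontinuous. It is positive exactly when the vectors with $Y_e>0$ span $V$. Identity (1) below is the classical Lewis position [12].

*Lemma 2: (Lewis position and comparison):* If $\mathcal M(Y)>0$, there is an invertible $S$ for which $\sigma_e=\|S\tilde a_e\|$, $v_e=S\tilde a_e/\sigma_e$ and $w_e=Y_e\sigma_e$ satisfy
$$\sum_ew_ev_ev_e^\top=I,\qquad\sum_ew_e=n, \tag{1}$$
and $\sigma$ is the gradient of $n\ln\mathcal M$ at $Y$. If primes refer to a second such vector $Y'$, there is a positive definite $T$ with $\sigma_e'/\sigma_e=\|Tv_e\|$ and
$$\sum_e(\sigma_e-\sigma'_e)(Y'_e-Y_e)\ge\operatorname{tr}(T+T^{-1}-2I).\qquad\bullet\tag{2}$$

*Proof:* The infimum is attained by coercivity. Stationarity under $S\mapsto e^{X}S$ with $\operatorname{tr}X=0$ makes the matrix in (1) a multiple of $I$. Rescaling $S$ gives (1).

Let $T$ be the positive factor in the polar decomposition of $S'S^{-1}$. Then
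$$\sum_eY_e\sigma_e'=\sum_ew_e\|Tv_e\|\ge\sum_ew_ev_e^\top Tv_e=\operatorname{tr}T.$$
Symmetrically, $\sum_eY_e'\sigma_e\ge\operatorname{tr}T^{-1}$, and (2) follows.

Taking $Y'=Y$ shows that all minimizers give the same $\sigma$. Near $Y$, the infimum may be restricted to a compact set of maps. So $\mathcal M$ is locally a minimum of linear functions whose active members at $Y$ share one gradient, and it is differentiable there by Danskin's theorem. ∎

For any vector $\delta$, the numbers $d_e=\tilde a_e^\top\delta/\sigma_e$ have the form $v_e^\top\omega$ for some $\omega\in V$. Hence (1) gives
$$\max_ed_e^2\le\sum_ew_ed_e^2. \tag{3}$$

## III. Problem Statement, Solution Approach, and Algorithm

We first state the problem and describe the cost model maintained by the agents. We then introduce the STAGGERED BIDS algorithm.

### A. Problem statement and solution approach

Consider
$$\min_{p\in K}F(p)=\sum_{i=1}^Nf_i(p_i),\qquad K=\{p\in[0,1]^N: Ap=b\}, \tag{4}$$
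where $A\in\mathbb R^{m\times N}$ has columns $a_i$ and $1\le m\le N$.

*Assumption 1: (Problem assumptions):* The set $K$ is known and nonempty. Each $f_i:[0,1]\to\mathbb R$ is unknown, convex and 1-Lipschitz. In one *round*, the algorithm chooses $p\in K$ and observes $f_1(p_1),\dots,f_N(p_N)$ exactly. •

Other boxes and Lipschitz constants reduce to these by scaling. We discard agents whose allocation is constant on $K$, keeping $N$ as an upper bound on the number of agents.

The algorithm works in *phases*, each of which improves a feasible base point. Within a phase, translate the base point to $0$ and subtract constants so that $f_i(0)=0$. Let $[-r_i^-,r_i^+]$ be the projection of $K$ on coordinate $i$. Then
$$K=\{x: Ax=0,\ -r^-\le x\le r^+\}.$$

To *sweep* $x\in K$ is to measure at the feasible points $x,x/2,\dots,2^{-J}x$. Agent $i$ keeps a set of nodes, initially $\{0\}$, whose convex hull $I_i$ is its *explored interval*. After a sweep, it adds those measured points that lie outside its previous $I_i$. Its model $h_i$ interpolates $f_i$ linearly between nodes and continues the two extreme pieces outside $I_i$. Each phase starts by sweeping a point with no zero coordinate. Such a point exists because no coordinate is constant on $K$.

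*Lemma 3: (Cost model):* The model $h_i$ is convex and 1-Lipschitz, $h_i(0)=0$, and $h_i\ge f_i$ on $I_i$. A sweep leaves $h_i$ unchanged on the previous $I_i$ and does not decrease it elsewhere. Moreover,
$$h_i(x/2)\le f_i(x)/2+2\iota\quad\text{for }x\in[-r_i^-,r_i^+].\qquad\bullet\tag{5}$$

*Proof:* The statements before (5) follow directly from convexity. If $x/2\notin I_i$, then $h_i(x/2)\le f_i(x/2)\le f_i(x)/2$. Otherwise, assume by symmetry that $x>0$, and let $x/2$ lie between consecutive nodes $0\le p<p'$. The sweep that created $p'$ shows that $p'\le2p$ or $p'\le\iota$.

In the first case $p'\le x$, so $h_i(x/2)\le xf_i(p')/(2p')\le f_i(x)/2$. In the second case $h_i(x/2)\le\iota$ and $f_i(x)/2\ge-\iota$. ∎

### B. Proposed algorithm

*Pivotal agents.* Let $\rho_i=\min\{r_i^-,r_i^+\}$, and let $P$ be the orthogonal projector onto $\{g:\sum_i\rho_ig_ia_i=0\}$. The agents in $E=\{i:P_{ii}<1/2\}$ are called *pivotal*. Since $\operatorname{tr}(I-P)\le m$, we have $|E|\le2m$. Also $\rho_i>0$ for $i\in E$.

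On this subspace, the $i$th coordinate functional has norm $\sqrt{P_{ii}}$. Apply Lemma 1 to these functionals and sweep the $2J$ feasible points $\pm(\rho_ig_i^k)_i/(2\sqrt J)$. Afterwards,
$$\pm\rho_i/(6\sqrt J)\in I_i\qquad(i\notin E). \tag{6}$$

*Bids.* Each agent $i\notin E$ has a *bid* $e=(i,\pm,j)$ for every sign with $r_i^\pm>0$ and every $j\in\{1,\dots,J\}$. The size, column and unit cost of the bid are
$$\ell_e=\frac{2^{-j}r_i^\pm}{J^2},\qquad a_e=\pm a_i,\qquad s_e=\begin{cases}h_i(\pm\ell_e)/\ell_e,&j<J,\\-1,&j=J.\end{cases}$$
For a fixed agent and sign, $s_e$ is nonincreasing in $j$. A bid is *certified* if $j=J$ or $\pm\ell_e\in I_i$. Sweeps do not change the cost of a certified bid and never lower the cost of any bid.

The variables are $z=(\xi,y)$, in the box
$$\xi_e\in[0,\ell_e],\qquad y_i\in[-r_i^-/J^2,\,r_i^+/J^2]\quad(i\in E).$$
The allocation $x(z)$ has coordinate $y_i$ for $i\in E$. For any other agent, its coordinate is the signed sum of that agent's $\xi_e$. Let $Z$ be the set of points of the box with $Ax(z)=0$. Note that $J^2x(z)\in K$ for $z\in Z$. The model cost is
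$$G(z)=\sum_es_e\xi_e+\sum_{i\in E}h_i(y_i).$$
Its subgradients have entries in $[-1,1]$, and the box has $\ell_1$-diameter at most $N$.

*Barrier.* For $e=(i,\pm,j)$, define the concave profile
$$\phi_e(q)=4Jj\,q(1-q)+\int_0^q\ln\frac{1-s+\iota}{s+\iota}\,ds,\qquad q\in[0,1].$$
The factor $j$ activates small bids first. The integral will prevent abrupt changes in the allocation. Its integrand is at most $J$ in absolute value, so
$$\bar q\le\phi_e(q)\le Q\bar q,\qquad|\phi_e'|\le Q,\qquad\kappa_e:=\phi_e'(0)\le4Jj+J .$$

Put $q_e=\xi_e/\ell_e$ and $Y_e=\ell_e\phi_e(q_e)$. We use Section II-C with $\tilde a_e=(a_e,1)\in\mathbb R^{m+1}$, and define
$$\Psi(z)=-n\ln\mathcal M(Y)-\sum_{i\in E}\Big[\ln\Big(\frac{r_i^+}{J^2}-y_i\Big)+\ln\Big(\frac{r_i^-}{J^2}+y_i\Big)\Big].$$
The first term is absent if there are no bids. Let $\nu=n+2|E|\le5m+1$. The function $e^{-\Psi/\nu}$ is a weighted geometric mean of nonnegative concave functions, and is therefore concave.

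A *central point* for $t\ge0$ is a minimizer of $tG+\Psi$ on $Z$. At such a point, $S,\sigma_e,v_e,w_e$ denote the quantities of Lemma 2.

*Feasible perturbations.* Let $z$ be a central point, and let $c_i$ be the distance from $y_i$ to the nearer end of its interval. Let $\pi$ delete the last coordinate of $\mathbb R^{m+1}$, and give the Euclidean norm to
$$U=\Big\{(\zeta,\omega)\in\mathbb R^E\times V:\ \sum_{i\in E}c_i\zeta_ia_i+\pi(S^{-1}\omega)=0\Big\}.$$
Let $\chi_i\le1$ be the norm of the functional $\zeta_i$ on $U$.

Each element of $U$ defines a direction $\dot z$ by $\dot y_i=c_i\zeta_i$ and $\dot\xi_e=Y_ev_e^\top\omega$. By (1), $\sum_e\dot\xi_e\tilde a_e=S^{-1}\omega$, so $Ax(\dot z)=0$. Apply Lemma 1 on $U$ to the functionals $\zeta_i$ and $v_e^\top\omega$, obtaining directions $\dot z^1,\dots,\dot z^J$. Since $Y_e\le Q\ell_e\bar q_e$, we have
$$z\pm\dot z^k/(2Q\sqrt J)\in Z. \tag{7}$$
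After their allocations are swept,
$$y_i\pm c_i\chi_i/(20J^{5/2})\in I_i\qquad(i\in E). \tag{8}$$

**Algorithm 1** One phase of STAGGERED BIDS, with step-size $\beta=J^{-3}\nu^{-1/2}$

1. Measure at $0$, sweep a point with no zero coordinate, and perform the sweeps giving (6).
2. Set $t=0$ and compute a central point $z$.
3. While $t<2^{J/2}$:
   - sweep $J^2x(z)$ and the allocations of the points (7);
   - replace $t$ by $\iota$ if $t=0$, and by $(1+\beta)t$ otherwise;
   - compute a central point $z$ for the new $t$ and the updated $G$.
4. Return $x(z)/(2J)$ as the next base point.

Every measured allocation belongs to $K$. Central points solve explicitly known convex programs, which we assume are solved exactly.

## IV. Convergence Analysis

In this section we show that the central path never relies on unexplored costs, and then deduce Theorem 1.

Central points exist. Average $2N$ points of $K$ that include a minimizer and a maximizer of every coordinate. The result has coordinates $\theta_ir_i^+-(1-\theta_i)r_i^-$ with $\bar\theta_i\ge1/(2N)$. Fill the positive bids of agent $i$ to the fraction $\theta_i$ and its negative bids to the fraction $1-\theta_i$. Give each pivotal agent its averaged coordinate times $(1-\iota)/J^2$. This defines $z^\circ\in Z$ with $\Psi(z^\circ)<\infty$ and $Y^\circ_e\ge\ell_e/(2N)$. Lower semicontinuity now gives a minimizer.

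At a central point $z$, the optimality conditions provide a price $\lambda\in\mathbb R^m$ and $\gamma\in\partial G(z)$ such that
$$g=\nabla_z\big(\lambda^\top Ax(z)\big)-t\gamma$$
is the sum of $\nabla\Psi(z)$ and a normal vector of the box at $z$. For the bids, this says
$$u_e:=\frac{a_e^\top\lambda-ts_e}{\sigma_e}\in\partial(-\phi_e)(q_e), \tag{9}$$
where the subdifferential is relative to $[0,1]$. In particular, $q_e=0$ if and only if $u_e\le-\kappa_e$. For $z'\in Z$ and $\Delta=z'-z$, feasibility and the concavity of $e^{-\Psi/\nu}$ give
$$g^\top\Delta=-t\gamma^\top\Delta,\qquad 0\le e^{(\Psi(z)-\Psi(z'))/\nu}\le1-g^\top\Delta/\nu. \tag{10}$$

*Lemma 4: (Bounds at a central point):* If $t>0$, then $G(z)\le\min_ZG+\nu/t$. For all $t\ge0$,
$$\sum_e\sigma_e\ell_e\le2N(\nu+tN),\qquad\min_e\sigma_e\ge\frac1{QN}.\qquad\bullet$$

*Proof:* By (10), $t(G(z)-G(z'))\le g^\top\Delta\le\nu$, which is the first claim.

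Next take $z'=z^\circ$. By (9), $Y_e^\circ\le Y_e-u_e\Delta\xi_e$. The $y$-coordinates contribute at most $2|E|$ to $g^\top\Delta$, one for each logarithm. Hence
$$\sum_e\sigma_eY_e^\circ\le n+2|E|+t\gamma^\top\Delta\le\nu+tN,$$
which gives the second claim.

Finally, apply (3) to the last unit vector of $\mathbb R^{m+1}$. This yields $\sigma_{\min}^{-2}\le\sum_eY_e/\sigma_e\le QN/\sigma_{\min}$. ∎

*Lemma 5: (Stability of the central path):* Let $z,z'$ be central points for the same $G$ at consecutive parameters $t<t'$ of Algorithm 1. Then:

(i) if $u_e<-\kappa_e-1$, then $\xi_e'=0$;

(ii) $|y_i'-y_i|\le CJ^{-3}c_i\chi_i$ for every $i\in E$. •

*Proof:* Primes refer to $z'$, and $\Delta$ denotes a primed quantity minus the unprimed one.

*Step 1: the quantity $D=(g'-g)^\top\Delta z$ is at most $J^{-6}$.* If $t=0$, then $D=-\iota\gamma'^\top\Delta z\le\iota N$, which suffices.

Otherwise, let $\alpha=g^\top\Delta z/\nu$ and $\alpha'=g'^\top\Delta z/\nu$. Monotonicity of $g$ and of $\gamma$ gives $\alpha\le\alpha'\le(1+\beta)\alpha$, so $\alpha\ge0$. Applying (10) at both points gives $(1-\alpha)(1+\alpha')\ge1$. Therefore
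$$\alpha^2\le\alpha\alpha'\le\alpha'-\alpha\le\beta\alpha.$$
Thus $\alpha\le\beta$ and $D=\nu(\alpha'-\alpha)\le\nu\beta^2=J^{-6}$.

*Step 2: decomposition of $D$.* By (9), the numbers
$$B_e=\phi_e(q_e)-\phi_e(q_e')-u_e\Delta q_e,\qquad B_e'=\phi_e(q_e')-\phi_e(q_e)+u_e'\Delta q_e$$
are nonnegative. Their sum is $\Delta q_e\Delta u_e$. Direct expansion gives
$$D=\sum_e\ell_e(\sigma_eB_e+\sigma_e'B_e')+\sum_e(\sigma_e-\sigma_e')\Delta Y_e+\sum_{\tau}\frac{(\Delta\tau)^2}{\tau\tau'},$$
where $\tau$ runs over the $2|E|$ slacks of the pivotal agents. All three sums are nonnegative, the second by (2). The same inequality gives $\|T-I\|_F\le2J^{-3}$. Since $|\sigma'_e/\sigma_e-1|\le\|(T-I)v_e\|$, identity (1) yields
$$\max_e\Big|\frac{\sigma'_e}{\sigma_e}-1\Big|\le2J^{-3},\qquad\sum_ew_e\Big(\frac{\sigma'_e}{\sigma_e}-1\Big)^2\le4J^{-6}. \tag{11}$$
The first and third sums then give
$$\sum_e\sigma_e\ell_e\Delta q_e\Delta u_e\le2J^{-6},\qquad\sum_{i\in E}(\Delta y_i/c_i)^2\le2J^{-6}. \tag{12}$$

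*Step 3: prices move little.* Suppose $\bar q_e>0$. Within distance $\bar q_e/2$ of $q_e$ we have $-\phi_e''\le8J^2+4/\bar q_e\le Q/\bar q_e$. Consequently,
$$|\Delta q_e|\ge\tfrac12\bar q_e\min\{1,|\Delta u_e|/Q\}.$$
Let $\psi(s)=\min\{s,s^2\}$. Since $w_e\le Q\sigma_e\ell_e\bar q_e$, (12) implies
$$\sum_ew_e\,\psi(|\Delta u_e|/Q)\le4J^{-6}. \tag{13}$$

Let $\vartheta=1+\beta$ if $t>0$, and $\vartheta=1$ if $t=0$. Define
$$d_e=\frac{a_e^\top(\lambda'/\vartheta-\lambda)}{\sigma_e},\qquad\mu_e=\frac{\sigma_e'}{\vartheta\sigma_e}.$$
Then
$$\mu_eu_e'=u_e+d_e+\eta_e, \tag{14}$$
where $\eta_e=0$ if $t>0$ and $\eta_e=-\iota s_e/\sigma_e$ if $t=0$. Lemma 4 gives $|\eta_e|\le\beta$. By (11) and $n\beta^2\le J^{-6}$, we have $|\mu_e-1|\le3J^{-3}$ and $\sum_ew_e(\mu_e-1)^2\le CJ^{-6}$.

Let $R^2=\sum_ew_ed_e^2$. By (3), $|d_e|\le R$ for *every* bid, including those with $w_e=0$. If $w_e>0$, then $|u_e|\le Q$, and (14) gives
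$$|d_e|\le\min\{2|\Delta u_e|,R\}+Q|\mu_e-1|+\beta .$$
The square of the minimum is at most $(4Q^2+2QR)\,\psi(|\Delta u_e|/Q)$. Squaring, summing with weights $w_e$, and using (13), we obtain
$$R^2\le C(Q^2+QR)J^{-6}.$$
Hence $R\le CQJ^{-3}\le C/J$.

If $u_e<-\kappa_e-1$, then (14) gives $\mu_eu_e'<-\kappa_e-1/2$. Also $\mu_e\kappa_e\le\kappa_e+3QJ^{-3}<\kappa_e+1/2$. So $u_e'<-\kappa_e$, which proves (i).

*Step 4: pivotal agents move little.* Set
$$\zeta_i=\Delta y_i/c_i,\qquad\omega=S\sum_e\Delta\xi_e\tilde a_e=\sum_e\sigma_e\ell_e\Delta q_e\,v_e .$$
Then $(\zeta,\omega)\in U$. Because $-\phi_e''(s)\ge1/(\bar s+\iota)$,
$$\Delta q_e\Delta u_e\ge\frac{(\Delta q_e)^2}{\bar q_e+|\Delta q_e|+\iota}.$$
For a unit vector $v\in V$, let $X=\sum_e\sigma_e\ell_e|\Delta q_e|\,|v_e^\top v|$. Cauchy–Schwarz and (12) give
$$X^2\le2J^{-6}\sum_e\sigma_e\ell_e(\bar q_e+|\Delta q_e|+\iota)(v_e^\top v)^2\le2J^{-6}(1+X+1).$$
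The three terms are bounded using, respectively, (1) with $\ell_e\bar q_e\le Y_e$, the inequality $|v_e^\top v|\le1$, and Lemma 4 with $t\le2^{J/2}$.

Thus $\|\omega\|\le CJ^{-3}$, and (12) gives the same bound for $\|\zeta\|$. Since $|\zeta_i|\le\chi_i\|(\zeta,\omega)\|$, (ii) follows. ∎

*Lemma 6: (Measurements stay ahead of the path):* Whenever Algorithm 1 computes a central point with $t>0$, every bid with $\xi_e>0$ is already certified, and $y_i\in I_i$ for every $i\in E$. •

*Proof:* We argue by induction. Let $z$ be the current central point, so that either $t=0$ or the conclusion holds at $z$.

First, $z$ remains central, with the same $\lambda$, after the sweeps in step 3. This is clear if $t=0$. If $t>0$, only unused bids change cost. Their costs increase, so (9) is preserved. The model of a pivotal agent does not decrease and is unchanged at $y_i$, so its old subgradient remains valid.

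Second, we claim that these sweeps certify every bid with $u_e\ge-\kappa_e-1$. By symmetry, let $e=(i,+,j)$ be such a bid, not yet certified. Then $j<J$. The bid $\hat e=(i,+,j+1)$ has the same column and no larger cost, so
$$u_{\hat e}\ge u_e\ge-4Jj-2J.$$
If $q_{\hat e}<1$, then (9) gives $u_{\hat e}\le-4J(j+1)(1-2q_{\hat e})+J$. In all cases, therefore, $q_{\hat e}\ge1/(8J)$ and $\xi_{\hat e}\ge\ell_e/(16J)$.

By (6), $\ell_e>\rho_i/(6\sqrt J)$. As $\ell_e\le r_i^+/(2J^2)$, this forces $r_i^+>\rho_i=r_i^-$. The negative bids of agent $i$ thus total at most $\rho_i/J^2\le6\ell_eJ^{-3/2}$. It follows that
$$x_i(z)\ge\ell_e\Big(\frac1{16J}-\frac6{J^{3/2}}\Big)\ge\frac{\ell_e}{J^2}.$$
Sweeping $J^2x(z)$ therefore certifies $e$, as claimed.

Sweeps can only lower $u_e$. So all bids still uncertified afterwards have $u_e<-\kappa_e-1$. Apply Lemma 5 to the updated model. Part (i) shows that these bids are unused at the next central point. Part (ii) and (8) give $y'_i\in I_i$. ∎

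*Theorem 1: (Convergence of the* STAGGERED BIDS *algorithm):* Let Assumption 1 hold and let $\varepsilon\in(0,1)$. From any feasible point, $8J^4$ phases of Algorithm 1 produce $p\in K$ with $F(p)\le\min_KF+\varepsilon N$. They use
$$O\big(\sqrt m\,\log^{10}(2N/\varepsilon)\big)$$
rounds, all at feasible allocations. •

*Proof:* Consider one phase, with final central point $z$ and output $\hat x=x(z)/(2J)$. By Lemmas 3 and 6, $f_i(y_i)\le h_i(y_i)$ for $i\in E$, and $f_i(\pm\xi_e)\le s_e\xi_e$ for every bid with $j<J$. For $j=J$, the latter holds with error $2\iota$. Each agent has at most $2J$ bids, so convexity and $f_i(0)=0$ give
$$F(\hat x)\le\frac{G(z)+4N\iota}{2J}. \tag{15}$$

Let $x^*$ minimize $F$ on $K$. We represent $x^\star=x^*/(4J^2)$ by a point of $Z$. A pivotal agent takes $y_i=x_i^\star$. By (5) and convexity, its model cost is at most $f_i(x_i^*)/(4J^2)+2\iota$.

Any other agent with $x_i^\star\ne0$ uses its smallest bid of the right sign with $\ell_e\ge|x_i^\star|$. If $j<J$, then $\ell_e<2|x_i^\star|$, and the model cost is at most
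$$\frac{h_i(2x_i^\star)}2\le\frac{f_i(4x_i^\star)}4+\iota\le\frac{f_i(x_i^*)}{4J^2}+\iota .$$
If $j=J$, the model cost $-|x_i^\star|$ obeys the same final bound. Lemma 4 now gives
$$G(z)\le\frac{F(x^*)}{4J^2}+2N\iota+\nu2^{-J/2}.$$
Combining this with (15), $F(0)=0$ and $\nu\le6N$, we get
$$F(\hat x)-F(x^*)\le\Big(1-\frac1{8J^3}\Big)\big(F(0)-F(x^*)\big)+\frac{6N2^{-J/2}}J .$$
The initial error is at most $N$. After $8J^4$ phases, it is at most $Ne^{-J}+48J^2N2^{-J/2}\le\varepsilon N$.

A phase has $O(J/\beta)=O(J^4\sqrt m)$ steps. Each step makes $2J+1$ sweeps of $J+1$ rounds. The total is $O(J^{10}\sqrt m)$. ∎

*Remark 1:* If measurements may violate $Ap=b$, an elementary scaling argument in the spirit of [10] suffices. Sweep the two corners $r^+$ and $-r^-$, and minimize $\sum_ih_i$ on $K$. By Lemma 3, this halves the error up to an additive $2N\iota$. Hence $O(J^2)$ rounds are enough for every $m$. •

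## V. A Lower Bound

We now show that feasible measurements cannot avoid a power of $m$. The optimum will be a hidden path, and a feasible flow can test only a few switches in each layer. The argument is a form of pointer chasing [14]. To save constraints, we superimpose conservation laws using incoherent bases and lines over a finite field, two devices from sparse recovery [15], [16]. Apart from the notation of (4), symbols in this section are local to it.

### A. The instance

Let $q$ be a large power of two, and set
$$k=q^4,\quad W=q^6,\quad L=\log_2W,\quad\ell=2\Big\lfloor\frac q{2L}\Big\rfloor,\quad B=\Big\lfloor\frac{q^2}L\Big\rfloor,\quad M=32B\ell L .$$

*Network.* There are $W$ wires, divided into $q^2$ *groups* of $k$ wires, indexed by $(\alpha,\beta)\in\mathbb F_q^2$. A *layer* pairs the wires into switches. Each switch has four arcs, joining its two inputs to its two outputs. A *butterfly* on $2^a$ wires has $a$ layers, the $j$th of which pairs wires differing in bit $j$. It contains exactly one route from each input to each output.

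A *wide stage* is a butterfly on all $W$ wires. A *narrow stage* consists of a separate butterfly on each group. Their *widths* are $W$ and $k$, respectively. The network is a sequence of $B$ *blocks*, each made of one wide stage followed by $\ell$ narrow stages. It has at most $M/16$ layers. The agents are the arcs, of which there are at most $q^9$.

*Constraints.* One unit of flow enters the first layer on a fixed wire, and none enters on the others. At every interface adjacent to a wide layer, flow is conserved on each wire.

A block has fewer than $q$ remaining interfaces, which we label by distinct $\zeta\in\mathbb F_q$. At such an interface, let $r_{\alpha\beta}\in\mathbb R^k$ be the inflow minus the outflow on the wires of group $(\alpha,\beta)$. We impose only
$$\mathbf 1^\top r_{\alpha\beta}=0\ \ \text{for all }\alpha,\beta,\qquad\sum_{\alpha\zeta+\beta=c}U_\alpha r_{\alpha\beta}=0\ \ \text{for all }c\in\mathbb F_q. \tag{16}$$
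Here the $U_\alpha$ are orthogonal $k\times k$ matrices such that, for $\alpha\ne\alpha'$, all entries of $U_\alpha^\top U_{\alpha'}$ are at most $\gamma=2\sqrt{L/k}$ in absolute value. To obtain them, multiply the rows of a normalized Hadamard matrix by independent random signs. By Hoeffding's inequality, this fails with probability at most $2q^2k^2e^{-2L}<1$.

The number of equations is at most $2BLW+Bq(q^2+qk)\le3q^8$. In any feasible point, each layer carries total flow one. Moreover, the flow of a group is the same in all narrow layers of a block.

*Costs.* Each switch independently receives a uniformly random state, straight or crossed. The two arcs selected by the state have cost zero. The other two have a fixed smooth, convex, 1-Lipschitz cost $f\ge0$ that vanishes on $[0,2/M]$ and satisfies $f(x)\ge x-3/M$. Following the selected arcs from the source defines the *hidden path*. The unit flow on it is feasible, so $\min_KF=0$.

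*Lemma 7: (Good allocations follow the hidden path):* For large $q$, if $p\in K$ and $F(p)\le1/2$, then every arc of the hidden path carries flow at least $1/4$. •

*Proof:* Suppose the path uses group $(\alpha,\beta)$ in the narrow part of some block. At interface $\zeta$, multiply the vector equation in (16) that contains $r_{\alpha\beta}$ by $U_\alpha^\top$. This bounds $\|r_{\alpha\beta}\|_\infty$ by $\gamma\sum\|r_{\alpha'\beta'}\|_1$, summed over the other groups with $\alpha'\zeta+\beta'=\alpha\zeta+\beta$.

Each $\|r_{\alpha'\beta'}\|_1$ is at most twice the flow of its group. Two distinct lines meet at most once, so each other group is counted at most once in the block. The absolute imbalances along the whole path therefore total at most $2\gamma B\le1/16$.

At each layer, the unselected arc leaving the path carries at most $3/M$ plus its cost. So the flow on the path never falls below $1-1/16-3/16-F(p)\ge1/4$. ∎

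### B. Progress of an algorithm

We strengthen the algorithm in two ways. It may measure at any point of $[0,1]^N$ within $\ell_\infty$-distance $1/M$ of some $p\in K$. It is then told the state of every switch having an arc with $p$-flow at least $1/M$.

This reveals at most $M$ switches per layer. It also determines each cost in a neighborhood of its measured argument, since all other arcs are measured below $2/M$. The *history* consists of the algorithm's random seed and the states revealed so far. Given the history, unrevealed states are independent and uniform. The hidden path is then a Markov chain whose layer transitions are doubly stochastic.

A route through a stage is *clean* if it meets no revealed switch. For the analysis only, give each stage an independent mark, uniform on $(0,1/2)$. A stage is *open* if both of the following hold:

- the hidden route through it is clean;
- among all routes from the hidden path's entry wire, the fraction that are not clean is below the mark.

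Otherwise the stage is *closed*. All stages are open initially, and closed stages stay closed.

*Lemma 8: (An open stage hides what follows):* Fix a round $t$, a stage $s$, and a set $\mathcal S$ of stages before $s$, each of width at least $k'$. Let $\mathcal A$ be an event determined by the history before round $t$ and by the path and marks preceding all stages of $\mathcal S$. Then
$$\mathbb P\big(\mathcal A,\ \text{some stage of }\mathcal S\text{ is open at the start of round }t,\ s\text{ closes in round }t\big)\le\frac{12ML}{k'}\,\mathbb P(\mathcal A).\qquad\bullet$$

*Proof:* Condition on the history, which determines the switches that round $t$ will reveal. For $j\in\mathcal S$, let $\mathcal C_j$ be the event that $\mathcal A$ holds, no earlier stage of $\mathcal S$ is open, and stage $j$ satisfies the condition on its mark. Given $\mathcal C_j$, stage $j$ is open with probability at least $1/2$. Thus $\sum_j\mathbb P(\mathcal C_j)\le2\mathbb P(\mathcal A)$.

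Given $\mathcal C_j$, any fixed exit is reached by a clean route with probability at most $1/k'$. Later transitions are doubly stochastic. Hence, for any fixed wire in any layer of $s$, the probability that $\mathcal A$ holds, some stage of $\mathcal S$ is open, and the path uses that wire is at most $2\mathbb P(\mathcal A)/k'$.

Stage $s$ can close in two ways. First, its hidden route may meet a newly revealed switch. These switches have at most $2ML$ inputs. Second, its fraction of unclean routes may cross the mark. Summed over all entry wires, that fraction grows by at most $2ML$, and the mark has density $2$. The total probability is at most $(2ML+4ML)\cdot2\mathbb P(\mathcal A)/k'$. ∎

*Theorem 2: (Necessity of a power of $m$):* There is an absolute constant $c>0$ such that the following holds for all sufficiently large $m$ and all $N\ge m^{9/8}$. There is a set $K$ of the form (4) such that, for every randomized algorithm using at most $c\,m^{3/8}/\log^2m$ rounds, some smooth costs satisfying Assumption 1 make its output $p\in K$ obey
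$$\mathbb P\big(F(p)>\min\nolimits_KF+1/2\big)\ge2/3 .$$
This remains true if all derivatives are measured, and if measurements may be made within $\ell_\infty$-distance $m^{-3/8}$ of $K$. •

*Proof:* Take the largest power of two $q$ with $3q^8\le m$. Pad the instance with zero-cost agents and trivial equations. For large $q$, we have $M\le q^3\le m^{3/8}$. Let
$$R=\lfloor B\ell/5\rfloor=\Theta(m^{3/8}/\log^2m).$$
Allow $R-1$ rounds, and treat the output as the measurement of round $R$. By Lemma 7, if $F(p)\le1/2$, then every stage is closed after round $R$. We show that this is unlikely.

Call a closing *far* if an earlier wide stage is open at the start of that round. By Lemma 8, a given stage has a far closing with probability at most $12MLR/W=O(L^{-2})$.

Let $t_b$ be the first round at whose start the wide stages $1,\dots,b$ are all closed. For $b<B$, consider the narrow stages of block $b$ and the wide stage $b+1$. Call a closing of one of them *near* if it occurs in a round $t\in[t_b,t_b+\ell/2)$ at whose start an earlier narrow stage of block $b$ is open. The event $t\in[t_b,t_b+\ell/2)$ is an admissible $\mathcal A$ in Lemma 8. Summing over $t$, a given stage has a near closing with probability at most $6ML\ell/k=O(L^{-1})$.

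For large $q$, these two bounds total at most $1/100$. Call block $b<B$ *slow* if the wide stage $b+1$ has neither kind of closing, and fewer than $\ell/2$ narrow stages of block $b$ have either kind. By Markov's inequality, a block is slow with probability at least $0.97$. Hence, with probability at least $0.94$, at least $(B-1)/2$ blocks are slow.

Consider a slow block $b$. Before round $t_b$, every closing of its narrow stages or of the wide stage $b+1$ is far. In each of the next $\ell/2$ rounds, only the first open narrow stage can close without a near closing. So some narrow stage is open at the start of each of these rounds, and the wide stage $b+1$ cannot close during them. Therefore $t_{b+1}\ge t_b+\ell/2$.

With probability at least $0.94$, closing all stages thus takes at least $(B-1)\ell/4>R$ rounds. Averaging over the switch states gives one fixed choice of costs with the stated failure probability. ∎

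## VI. Application: Economic Dispatch with Unknown Utility Functions

Consider the market of [1], with $N$ suppliers and consumers whose convex Lipschitz costs can be measured exactly. The requirement that supply cover demand becomes one equation after adding a bounded slack variable of zero cost. After normalization, Theorem 1 clears the market to error $\varepsilon$ per participant with $O(\log^{10}(2N/\varepsilon))$ trial dispatches. Each trial respects the supply requirement and all operating limits.

Suppose also that $k\le N$ transmission lines are monitored, with flows that are known linear functions of the injections. Each line adds one equation and one bounded variable of zero cost. The bound becomes $O(\sqrt{k+1}\,\log^{10}(2N/\varepsilon))$, and no trial overloads a monitored line.

*Remark 2:* On any strongly connected digraph, weight-balanced or not, the agents can flood their measurements and carry out the same computation locally. This multiplies the number of communication steps per round by at most the diameter, but it uses long messages. Theorem 2 holds however much the agents communicate. •

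## VII. Conclusions

For scalar agents with convex Lipschitz costs and exact measurements, feasible gradient-free resource allocation needs at most $\sqrt m$ rounds, up to factors polylogarithmic in $N/\varepsilon$. With sufficiently many agents and high accuracy, it needs at least $m^{3/8}$ rounds up to logarithms. The exact exponent remains open. We have not optimized the logarithmic factors, and we have not treated measurement noise, vector-valued decisions, or implementations with short messages.
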